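# When can a randomized election be almost never manipulable? A sharp quantitative form of Gibbard's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomizing a voting protocol can make it harder to manipulate in the worst case. We ask what randomization achieves on average, when the $n$ votes are independent, uniformly random rankings of $m\ge3$ candidates. For deterministic protocols, the quantitative Gibbard–Satterthwaite theorem gives a polynomial lower bound on manipulability. We prove the corresponding theorem for randomized protocols, where the answer is different. Suppose a protocol is $\varepsilon$-far, in expected total variation, from every strategyproof protocol. Then the expected gains available from swapping a random pair of adjacent candidates, summed over the voters, are at least $\exp(-O(m/\varepsilon^2))$, whatever $n$ is. For small $\varepsilon$ and $n\ge m/\varepsilon^2$, the exponent is optimal up to a constant factor. For anonymous and neutral protocols, the bound improves to $m^{-O(1)}\exp(-O(1/\varepsilon^2))$. We also show that, for fixed $\varepsilon\in(0,1)$, protocols that are $\varepsilon$-far from strategyproof but manipulable on only a negligible fraction of profiles exist if and only if $m=\omega(\log n)$. If anonymity and neutrality are required, no polynomial number of candidates is enough.

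# 1 Introduction

A voting protocol turns reported preferences into a common decision, and it serves its purpose only if the reports are reasonably sincere. Two classical theorems limit what can be guaranteed. A deterministic protocol with at least three possible winners is manipulable unless one voter controls it [13, 18]. A randomized protocol is manipulable unless it is a fixed lottery over protocols that each consult only one voter or consider only two candidates [14].

Bartholdi, Tovey and Trick [3] proposed making manipulations hard to find instead. Conitzer and Sandholm [6] and Conitzer, Lang and Sandholm [5] carried this program to elections with few candidates. The latter paper compares protocols by the number of candidates at which manipulation by a weighted coalition becomes NP-hard. Randomization matters in that comparison: the cup protocol is always easy, but drawing its schedule after the vote makes it hard at seven candidates. The paper closes by asking whether some protocol, old or new, is hard to manipulate *on average*.

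For deterministic protocols, much is now known. Conitzer and Sandholm [7] gave early negative evidence. Friedgut, Kalai, Keller and Nisan [12], Isaksson, Kindler and Mossel [16], and Mossel and Rácz [17] then proved the *quantitative Gibbard–Satterthwaite theorem*. It says that, under uniformly random votes, a random local manipulation succeeds with probability polynomial in $\varepsilon$, $1/n$ and $1/m$ against any protocol that is $\varepsilon$-far from strategyproof. So no polynomial number of candidates helps.

These theorems do not cover randomized protocols. Fixing the random bits does not reduce one case to the other, because a lie that helps for some values of the bits may hurt in expectation. Birrell and Pass [4] study randomized protocols in which gains are small at *every* profile, which is a different requirement. We know of no earlier average-case form of Gibbard's theorem on randomized protocols.

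This paper proves one. Votes are independent and uniform, and $m\ge3$. Let $M(f)$ be the expected gain available from swapping a random adjacent pair in one's vote, summed over the voters.

- Every protocol $f$ that is $\varepsilon$-far from strategyproof has $M(f)\ge\exp(-O(m/\varepsilon^2))$ (Theorem 6). The bound does not depend on $n$.
- The exponent is tight for small $\varepsilon$ and $n\ge m/\varepsilon^2$ (Theorem 3). Thus the polynomial bound for deterministic protocols fails for randomized ones, both in $m$ and in $\varepsilon$.
- If $f$ is also anonymous and neutral, then $M(f)\ge m^{-O(1)}\exp(-O(1/\varepsilon^2))$ (Theorem 7). This dependence on $\varepsilon$ is necessary already with three candidates (Theorem 4).

For every fixed $\varepsilon\in(0,1)$, we find that the transition occurs at $\log n$ candidates (Corollary 1). With $O(\log n)$ candidates, blind guessing finds a noticeable gain with noticeable probability. With $\omega(\log n)$ candidates, there are efficient protocols against which every individual manipulator almost always fails. These protocols work by making manipulations rare, so no complexity assumption is involved.

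Section 2 introduces the protocols and Section 3 defines manipulation. Section 4 contains the results and their proofs. Section 5 summarizes them and lists open questions.

# 2 Voting protocols

There are voters $1,\dots,n$ and a set $X$ of $m\ge3$ candidates. A *vote* is a linear order on $X$, and a *profile* is a vector $P=(P_1,\dots,P_n)$ of votes. We write $(\tau,P_{-i})$ for $P$ with its $i$th vote replaced by $\tau$. A *protocol* $f$ assigns to each profile a probability vector $f(P)\in\mathbb R^X$. Protocols with fixed voter weights are included.

For $z\in\mathbb R^X$ let $z(S)=\sum_{c\in S}z_c$, and let $e_c$ be the unit vector of $c$. A *top set* of a vote consists of its first $j$ candidates, for some $0\le j\le m$. Let $U_c(\sigma)$ be the set of candidates above $c$ in the vote $\sigma$. Let $\chi_{ab}(\sigma)$ be $1$ if $a$ is above $b$ and $-1$ otherwise, and put $x^{ab}=(\chi_{ab}(P_i))_{i\le n}$.

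We use the following classes of protocols.

- *unilateral.* The outcome depends on only one voter.
- *duple.* Only two fixed candidates can receive positive probability.
- *anonymous.* Permuting the voters does not affect the outcome.
- *neutral.* Renaming the candidates in the votes renames them in the outcome. For example, the randomized cup with unweighted voters and ties broken by a fair coin is anonymous and neutral.
- *strategyproof.* For all $P$, $i$, $\tau$ and every top set $S$ of $P_i$,
$$f(\tau,P_{-i})(S)\le f(P)(S).\tag{1}$$
Equivalently, lying never raises expected utility, for any utility function consistent with the true vote.

# 3 Manipulating an election

An average-case question requires several modeling choices.

1) *Who manipulates, and with what information?* A single voter, who knows the other votes but not the protocol's random bits. Our easiness results let her swap only two adjacent candidates. Our hardness results let her cast any vote and give her unlimited computation.

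2) *What is her goal?* She wants higher expected utility, for some utility function with values in $[0,1]$ that is nonincreasing along her true vote. The largest gain is always attained by the indicator function of a top set.

3) *How are the votes distributed?* As in [12, 16, 17], they are independent and uniform. Probabilities and expectations refer to this distribution unless stated otherwise.

4) *Which protocols count?* A protocol that nearly coincides with a strategyproof one achieves nothing new, so we track the distance from that class.

**Definition 1** MANIPULABILITY. *The gain of voter $i$ from reporting $\tau$ at $P$ is*
$$G_i(P,\tau)=\max_{S\text{ a top set of }P_i}\big[f(\tau,P_{-i})(S)-f(P)(S)\big]\in[0,1].$$
*Let $M_i=\mathbb E\,G_i(P,\tau)$, where $\tau$ is $P_i$ with a uniformly random adjacent pair swapped, and let $M=M(f)=\sum_iM_i$. Let $\mu(f)$ be the probability that $P$ is manipulable, meaning that $G_i(P,\tau)>0$ for some $i$ and some vote $\tau$.*

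Clearly $\mu(f)\ge M(f)/n$.

**Definition 2** DISTANCE. *We let $\operatorname{dist}(f)$ be the minimum of $\frac12\mathbb E|f(P)-g(P)|_1$ over strategyproof protocols $g$.*

We write $\|F\|$ for the $L^2$ norm of a random number or vector, and $t_\pm=\max(\pm t,0)$. *Centered* means having mean zero. The letter $C$ denotes large absolute constants and $\varepsilon_0$ a small positive one. We write $A\lesssim B$ for $A\le m^CB$.

# 4 Difficulty of manipulation on average

The following theorem collects the earlier results closest to ours.

**Theorem 1**

- *[14] A protocol is strategyproof if and only if swapping two adjacent candidates in a vote can only move probability from the lowered candidate to the raised one. Every strategyproof protocol is a convex combination of strategyproof protocols, each unilateral or duple.*
- *[17] If $f$ is deterministic and differs from every deterministic strategyproof protocol on at least an $\varepsilon$ fraction of profiles, then $\mu(f)\ge\varepsilon^{15}/(10^{39}n^{67}m^{166})$.*

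We give the hardness results first and then the matching easiness results.

## 4.1 Hardness results

Our protocols are overbooked lotteries. Each of $N$ active voters has a fixed menu of candidates, and $t_i$ is the candidate that voter $i$ ranks highest in her menu. Other voters are ignored. Choose $w>0$ and $z\in\mathbb R^X$ with $z(X)+wN=1$, and put
$$h(P)=z+w\sum_{i\le N}e_{t_i}.\tag{2}$$
The map $h$ satisfies (1), but it may have negative coordinates. Let $f(P)=h(P)$ when $h(P)\ge0$, and let $f(P)$ be uniform otherwise.

Call $P$ *safe* if $h_c(P)\ge w$ for every $c$ with $z_c<0$. Then $f=h$ both at $P$ and after any change of one vote, so safe profiles are not manipulable. Securing truthfulness by keeping a supply constraint slack with high probability is familiar from auction design [1]. The work here is to show that $f$ is far from every strategyproof protocol.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are constants $t$ and $K$ such that, whenever $N=\min(n,m-t)\ge K$, some polynomial-time protocol has $\operatorname{dist}(f)\ge\varepsilon$ and $\mu(f)\le e^{-N/K}$.*

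**Proof.** Choose an integer $t$ with $(t-2)/(t+1)>\varepsilon$, and distinct candidates $o_1,\dots,o_t,a_1,\dots,a_N$. Give voter $i$ the menu $\{a_i,o_1,\dots,o_t\}$. Take $w=t/N$ and $z=-\frac{t-1}{t}\sum_je_{o_j}$. Each $h_{o_j}$ has mean $1/(t(t+1))$. By Hoeffding's inequality, the probability $\beta$ of an unsafe profile is exponentially small in $N$.

Let $A(P)=\{a_i:t_i=a_i\}$. Then $\mathbb E[f(P)(A(P))]\ge t/(t+1)-t\beta$.

Each $a_i$ lies in $A(P)$ with probability $1/(t+1)$. Hence a duple protocol gives $A(P)$ expected probability at most $2/(t+1)$. The same bound holds for a protocol that depends only on voter $j$: candidate $a_j$ contributes at most $1/(t+1)$, and by independence so do all the other $a_i$ together. Theorem 1 now gives $\operatorname{dist}(f)\ge(t-2)/(t+1)-t\beta$, which is at least $\varepsilon$ for large $N$. ∎

The optimal dependence on $\varepsilon$ needs a finer test. Take distinct candidates $o,a_1,b_1,\dots,a_q,b_q$. Split $N=qk$ active voters into $q$ groups of size $k$, and give group $j$ the menu $\{o,a_j,b_j\}$.

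**Lemma 1** *With these menus and $wN\ge1$, every strategyproof $g$ satisfies $\mathbb E|h-g|_1\ge(wN-1)/(3\sqrt{2k})$.*

**Proof.** For $i$ in group $j$, let $\xi_i$ be $1$, $-1$ or $0$ according as she ranks $b_j$, $a_j$ or $o$ in the middle of her menu. Let $\Xi_j$ be the sum of the $\xi_i$ over the group. Define
$$T=\sum_j\operatorname{sign}(\Xi_j)(e_{a_j}-e_{b_j}),\qquad\Lambda(g)=\mathbb E\langle T,g\rangle.$$
Then $\mathbb ET=0$ and $\Lambda(h)-\Lambda(g)\le\mathbb E|h-g|_1$.

Reversing a vote preserves $\xi_i$ and flips every comparison. So for each fixed pair $a,b$, the vector $T$ is independent of $x^{ab}$. By Theorem 1, a strategyproof duple protocol on $\{a,b\}$ depends only on $x^{ab}$. It therefore has $\Lambda=0$.

For $i$ in group $j$, symmetry gives $\mathbb E[T\mid P_i]=\alpha\xi_i(e_{a_j}-e_{b_j})$, where $\frac23k\alpha=\mathbb E|\Xi_j|$. We have $\mathbb E\Xi_j^2=2k/3$ and $\mathbb E\Xi_j^4\le3(2k/3)^2$. Hölder's inequality gives $\mathbb E|\Xi_j|\ge\sqrt{2k}/3$, so $\alpha\ge1/\sqrt{2k}$.

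Let $g$ be strategyproof and depend only on this voter. Dropping the index $j$, we have $\Lambda(g)=\alpha\,\mathbb E[\xi_i(g_a-g_b)]$. The menu orders $(a,b,o)$ and $(b,a,o)$ each contribute at most $1/6$ to the expectation. Pair each vote with menu order $(o,b,a)$ with the vote obtained by exchanging $a$ and $b$. This exchange can be made by adjacent swaps that never lower $a$ or raise $b$, so it does not decrease $g_a-g_b$. These pairs thus contribute at most $0$, and $\Lambda(g)\le\alpha/3$. A protocol depending only on an inactive voter has $\Lambda=0$.

By Theorem 1, $\Lambda(g)\le\alpha/3$ for all strategyproof $g$. Finally $\Lambda(e_{t_i})=\alpha/3$, so $\Lambda(h)=wN\alpha/3$. ∎

**Theorem 3** *For $m\ge3$, $0<\varepsilon\le\varepsilon_0$ and $n\ge m/\varepsilon^2$, some protocol has $\operatorname{dist}(f)\ge\varepsilon$ while both $M(f)$ and $\mu(f)$ are at most $\exp(-m/(C\varepsilon^2))$.*

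**Proof.** Take $q=\lfloor(m-1)/2\rfloor$ and $k=\lfloor1/(1600\varepsilon^2)\rfloor$, so that $N=\Theta(m/\varepsilon^2)$ and $N\le n$. Take $w=5/(4N)$ and $z=-e_o/4$. A profile is safe if at least $N/5+1$ active voters have $t_i=o$. This number has mean $N/3$, so for $N\ge30$ a profile is unsafe with probability at most $e^{-N/50}$. Hence $\mu(f)\le e^{-N/50}$ and $M(f)\le Ne^{-N/50}$. By Lemma 1, for large $k$,
$$2\operatorname{dist}(f)\ge\frac1{12\sqrt{2k}}-3e^{-k/50}\ge\frac1{20\sqrt k}\ge2\varepsilon.\qquad∎$$

**Theorem 4** *For $m=3$, $0<\varepsilon\le\varepsilon_0$ and $n\ge1/\varepsilon^2$, some anonymous and neutral protocol has $\operatorname{dist}(f)\ge\varepsilon$ and $\mu(f)\le\exp(-1/(C\varepsilon^2))$.*

**Proof.** Take $q=1$, $k=n$, $w=20\varepsilon/\sqrt n$, and $z$ with equal coordinates. Each $h_c$ has mean $1/3$, and $w\le1/6$. By Hoeffding's inequality, a profile is unsafe with probability $\beta\le3\exp(-1/(7200\varepsilon^2))$. Since $\|h-\mathbb Eh\|=O(\varepsilon)$, Cauchy–Schwarz gives $\mathbb E|f-h|_1=O(\varepsilon\sqrt\beta)\le\varepsilon$. Since $wn\ge20$, Lemma 1 gives $\mathbb E|h-g|_1\ge4\varepsilon$ for every strategyproof $g$. ∎

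For $n=\lceil1/\varepsilon^2\rceil$, the quantity $M(f)\le n\mu(f)$ obeys a bound of the same form.

## 4.2 Easiness results

We show that overbooking is essentially the only way to make $M$ small. A protocol with small $M$ is close to a sum of one-voter terms and two-candidate terms. Each term can be made to satisfy (1). The sum may still have negative coordinates, and we determine the cost of removing them.

### 4.2.1 Reduction to one-voter and two-candidate terms

The *gradient* of a set function $v:2^X\to\mathbb R$ is the map from votes to $\mathbb R^X$ given by
$$\nabla v(\sigma)_c=v(U_c(\sigma)\cup\{c\})-v(U_c(\sigma)).$$
Constant vectors are gradients. Fix one orientation of each pair of candidates. A map is *additive* if it has the form
$$h(P)=\sum_i\nabla v_i(P_i)+\sum_{\{a,b\}}\psi_{ab}(x^{ab})(e_a-e_b),\tag{3}$$
with real functions $v_i$ and $\psi_{ab}$. Additive maps form a linear space, and each has a constant coordinate sum.

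**Lemma 2** *For each $i$ there is a map $f^{(i)}$ that is a gradient in $P_i$ for every fixed $P_{-i}$, and that satisfies $\|f-f^{(i)}\|^2\lesssim M_i$.*

**Proof.** Let $S_j(\sigma)$ be the top set of size $j$, and let $F_j(\sigma)=f(\sigma,P_{-i})(S_j(\sigma))$. Let $v(S)$ be the average of $F_{|S|}$ over the votes having $S$ as a top set. Put $f^{(i)}(P)=\nabla v(P_i)$.

Fix two adjacent positions other than the pair $j,j+1$. Swapping them preserves $S_j$. The absolute change in $F_j$ is thus at most $1$, and at most the sum of the gains in the two directions. Its mean square is therefore at most $2mM_i$.

Any permutation of positions that preserves $\{1,\dots,j\}$ is a product of at most $m^2$ such swaps, and each intermediate vote is uniform. So it changes $F_j$ by $\lesssim M_i$ in mean square. Averaging over these permutations gives $\|F_j-v(S_j)\|^2\lesssim M_i$. The candidate in position $j$ receives $F_j-F_{j-1}$ under $f$ and $v(S_j)-v(S_{j-1})$ under $f^{(i)}$, so the claim follows. ∎

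Let $Q_{ab}$ denote conditional expectation given $x^{ab}$. Conditioning on this vector is a device from [12]. We use Witsenhausen's theorem [19]: for independent pairs $(A_j,B_j)$, the maximal correlation between $(A_j)_j$ and $(B_j)_j$ is the largest maximal correlation of a single pair.

**Lemma 3** *Let $a,b,b'$ be distinct candidates.*

*(a) If $A$ depends only on $(U_a(P_j))_j$ and $B$ only on $(U_b(P_j))_j$, then $\|A-Q_{ab}A\|^2\le(m+1)\|A-B\|^2$.*

*(b) If $Y$ is centered, then $\frac23\|Y\|\le\|Y-Q_{ab}Y\|+\|Y-Q_{ab'}Y\|$.*

**Proof.** (a) Consider one vote, conditioned on $a$ being above $b$. Given $U_b$, we have $U_a=\emptyset$ with probability at least $1/m$. For any function $\alpha$ of $U_a$, therefore,
$$\mathbb E\operatorname{Var}(\alpha\mid U_b)\ge\tfrac1m\mathbb E\big(\alpha(\emptyset)-\mathbb E[\alpha\mid U_b]\big)^2\ge\tfrac1m\operatorname{Var}\mathbb E[\alpha\mid U_b].$$
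So the squared maximal correlation of $U_a$ and $U_b$ is at most $m/(m+1)$. The case of $b$ above $a$ is symmetric. The votes remain independent given $x^{ab}$, so Witsenhausen's theorem gives $\operatorname{Var}(A-B\mid x^{ab})\ge\operatorname{Var}(A\mid x^{ab})/(m+1)$. Take expectations.

(b) The bits $\chi_{ab}$ and $\chi_{ab'}$ have correlation $1/3$, so $\|Q_{ab}Q_{ab'}Y\|\le\|Y\|/3$. Now write $Y=(Y-Q_{ab}Y)+Q_{ab}(Y-Q_{ab'}Y)+Q_{ab}Q_{ab'}Y$. ∎

The next theorem is a robust form of the decomposition in [14]. Its loss is polynomial in $m$ and independent of $n$.

**Theorem 5** *For every protocol $f$ there is an additive map $h$ with $\|f-h\|^2\lesssim M(f)$.*

**Proof.** Let $\tilde f_c=\mathbb E[f_c\mid U_c(P_1),\dots,U_c(P_n)]$. This conditional expectation is a product of $n$ commuting orthogonal projections. The $i$th conditions on $(U_c(P_i),P_{-i})$ and fixes $f_c^{(i)}$. Hence $\|f-\tilde f\|^2\le\sum_i\|f-f^{(i)}\|^2\lesssim M$.

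Every function $F$ of the profile has the orthogonal decomposition
$$F=\mathbb EF+\sum_i\big(\mathbb E[F\mid P_i]-\mathbb EF\big)+\sum_iR_iF,$$
where $R_iF=\mathbb E[F\mid P_{\le i}]-\mathbb E[F\mid P_{<i}]-\mathbb E[F\mid P_i]+\mathbb EF$. The term $R_iF$ has mean zero given $P_i$, and also given $P_{<i}$.

For $F=f$, replace each term of the middle sum by the gradient $\mathbb E[f^{(i)}\mid P_i]-\mathbb Ef^{(i)}$. The errors are orthogonal, so the total squared error is $\lesssim M$. Replacing $\sum_iR_if$ by $\sum_iR_i\tilde f$ has a squared error of the same order. It remains to approximate this last sum.

Put $\rho_i=\|\sum_cR_i\tilde f_c\|^2$. Since $\sum_cf_c=1$, we have $\sum_i\rho_i\lesssim M$. Fix $i$. The function $R_i\tilde f_a$ depends on $P_i$ only through $S=U_a(P_i)$; write it as $d_a(S)$. For each $S$, this is a centered function of $(U_a(P_j))_{j<i}$. Let
$$\partial_bd_a(S)=d_a(S)-d_a(S\cup\{b\}).$$
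Consider expressions indexed by a set $S$ and at most three distinct candidates outside $S$. Call such an expression *small* if, for each size of $S$, its squared norm averaged over the indices is $\lesssim\rho_i$.

1. *The difference $\partial_bd_a(S)-\partial_ad_b(S)$ is small.* It is the difference between the values of $\sum_cR_i\tilde f_c$ at a vote $(S,a,b,\dots)$ and at the swapped vote $(S,b,a,\dots)$.

2. *The expression $(I-Q_{ab})\partial_bd_a(S)$ is small.* This follows from step 1 and Lemma 3(a).

3. *The expression $\partial_b\partial_{b'}d_a(S)$ is small.* It is symmetric in $b$ and $b'$, so by step 2 its images under both $I-Q_{ab}$ and $I-Q_{ab'}$ are small. Apply Lemma 3(b).

Put $g_{ab}=\frac12\partial_bd_a(\emptyset)$. List $S$ in random order as $b_1,\dots,b_s$. Telescoping twice gives
$$d_a(S)-d_a(\emptyset)+2\sum_{b\in S}g_{ab}=\sum_{l<j}\partial_{b_l}\partial_{b_j}d_a(\{b_1,\dots,b_{l-1}\}),$$
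which is small by step 3. Substitute $S=U_a(P_i)$, use $2\cdot\mathbf 1[b\in U_a]=1-\chi_{ab}$, and subtract the mean over $P_i$. This yields
$$\Big\|R_i\tilde f_a-\sum_{b\ne a}\chi_{ab}(P_i)g_{ab}\Big\|^2\lesssim\rho_i.$$
By steps 1 and 2 with $S=\emptyset$, both $g_{ab}$ and $g_{ba}$ are within squared distance $\lesssim\rho_i$ of $Q_{ab}g_{ab}$. So $R_i\tilde f$ is within squared distance $\lesssim\rho_i$ of the additive map
$$\sum_{\{a,b\}}\chi_{ab}(P_i)\,(Q_{ab}g_{ab})\,(e_a-e_b).$$
The error depends only on $P_{\le i}$ and has mean zero given $P_{<i}$. Errors for different $i$ are therefore orthogonal, and their sum has squared norm $\lesssim M$. ∎

### 4.2.2 Making every term truthful

Call an additive map *monotone* if it has a representation (3) with every $v_i$ submodular and every $\psi_{ab}$ nondecreasing. If $v$ is submodular, then $\nabla v(\sigma)_c$ is nonincreasing in $U_c(\sigma)$. If also $v(\emptyset)=0$, then $\nabla v(\sigma)(S)\le v(S)$, with equality when $S$ is a top set of $\sigma$ [9]. Hence each term of a monotone additive map satisfies (1).

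We need the directed Poincaré inequality of Fei and Ferreira Pinto Jr. [10], and include a short heat-flow proof. For $u:\{-1,1\}^n\to\mathbb R$, let $D_iu$ be half the difference between its values at $x_i=1$ and $x_i=-1$.

**Lemma 4** *For every $\psi:\{-1,1\}^n\to\mathbb R$ there is a nondecreasing $\psi'$ with $\|\psi-\psi'\|^2\le\sum_i\|(D_i\psi)_-\|^2$.*

**Proof.** Let $w_i=\min(D_iu,0)$ and $\mathcal E(u)=\sum_i\|w_i\|^2$. The $L^2$ derivative of $\mathcal E$ is the Lipschitz map $\Gamma(u)=2\sum_ix_iw_i$. For $i\ne j$,
$$\mathbb E[x_iw_i\,x_jw_j]=\mathbb E[D_jw_i\cdot D_iw_j]\ge0,$$
since each factor on the right is zero or has the sign of $D_iD_ju$. Thus $\|\Gamma\|^2\ge4\mathcal E$.

Along the flow $\dot u=-\Gamma(u)$ starting at $\psi$, we get $\dot{\mathcal E}\le-4\mathcal E$, and $\frac d{dt}\sqrt{\mathcal E}\le-\|\dot u\|$ while $\mathcal E>0$. So the path has length at most $\sqrt{\mathcal E(\psi)}$ and converges to a zero of $\mathcal E$, which is a nondecreasing function. ∎

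**Lemma 5** *For every protocol $f$ there is a monotone additive $h$ with coordinate sum $1$ and $\|f-h\|^2\lesssim2^mM$. If $f$ is anonymous and neutral, the factor $2^m$ can be omitted. In that case we may take all $v_i$ to be one function of $|S|$, and all $\psi_{ab}$ to be one odd function of $\sum_ix_i$.*

**Proof.** Let $h$ be the orthogonal projection of $f$ onto the additive maps, and let $r=f-h$. Then $\|r\|^2\lesssim M$ by Theorem 5. Orthogonality gives $\mathbb Er=0$, so $h$ has coordinate sum $1$. It also gives $Q_{ab}(r_a-r_b)=0$.

For $a,b\notin S$, put
$$\kappa_i^{ab}(S)=v_i(S\cup\{a\})+v_i(S\cup\{b\})-v_i(S)-v_i(S\cup\{a,b\}).$$
The map $\chi_{ab}(e_a-e_b)$ is the gradient of $\mathbf 1[|S\cap\{a,b\}|=1]$. This set function has $\kappa^{ab}\equiv2$, and $\kappa\equiv0$ for all other pairs. By moving multiples of it between the two sums in (3), we arrange that $\min_S\kappa_i^{ab}(S)=0$ for all $i,a,b$. Every $v_i$ is then submodular.

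Fix a pair $a,b$ and let $z_i=\mathbb E[r_a-r_b\mid P_i,x^{ab}]$. Given $x^{ab}$, the $z_i$ are independent and centered, so they are orthogonal. Since $\langle z_i,r_a-r_b\rangle=\|z_i\|^2$, Bessel's inequality gives $\sum_i\|z_i\|^2\lesssim M$.

For each $i$ choose $S$ with $\kappa_i^{ab}(S)=0$. Votes of the form $(S,a,b,\dots)$ have total probability $p\ge m^{-2}2^{-m}$. Let $\sigma$ be uniform among them, let $\sigma'$ be $\sigma$ with $a,b$ swapped, and write $\Delta F=F(\sigma,P_{-i})-F(\sigma',P_{-i})$. Then
$$\Delta(h_a-h_b)=4D_i\psi_{ab}.$$
On the other hand, $f_a-f_b$ is the probability of $S\cup\{a\}$ minus that of $S\cup\{b\}$. These are top sets of $\sigma$ and $\sigma'$, respectively. So $-\Delta(f_a-f_b)$ is at most the sum of the gains from the swap in its two directions. This sum lies in $[0,2]$ and has mean at most $mM_i/p$.

Now condition on $x^{ab}_{-i}$. The conditional mean of $\Delta(r_a-r_b)$ has squared norm at most $2\|z_i\|^2/p$. Since $h=f-r$, we obtain
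$$\|(D_i\psi_{ab})_-\|^2\lesssim(M_i+\|z_i\|^2)/p.$$
Sum over $i$, and replace each $\psi_{ab}$ by the function from Lemma 4. This proves the first claim.

If $f$ is anonymous and neutral, so is its projection. Averaging (3) over all renamings of voters and candidates gives a representation of the stated form, and our normalization preserves that form. Now $\kappa_i^{ab}(S)$ depends only on $|S|$. We may therefore let $\sigma$ range over all votes with $a,b$ in positions $|S|+1,|S|+2$, so that $p\ge m^{-2}$. Finally, average $\psi'$ over permutations of its arguments and over the operation $\psi'(x)\mapsto-\psi'(-x)$. This preserves monotonicity and does not increase the distance to $\psi$. ∎

### 4.2.3 General protocols

From now on, we generate vote $i$ by drawing independent uniform scores $y_{ia}\in[0,1]$ and ranking higher scores first. Call a function of the scores *$c$-increasing* if it is nondecreasing in each $y_{ic}$ and nonincreasing in all other scores. Every term in coordinate $c$ of a monotone additive map is $c$-increasing.

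The next lemma treats a candidate's mean probability as a budget. If her probability is almost never negative, the budget must cover simultaneous bad luck in all the terms.

**Lemma 6** *Let $Y_1,\dots,Y_N$ be bounded, centered and $c$-increasing. Suppose $\|(B+\sum_jY_j)_-\|\le e^{-4k}$, where $B$ is a constant and $k>0$. Put $B^+=B+e^{-k}$.*

*(a) If $W_j\ge0$, $\mathbb EW_j=1$ and $\prod_j\|W_j\|\le e^{3k}$, then $-\sum_j\mathbb E[W_jY_j]\le B^+$. In particular, $B^+\ge0$.*

*(b) If $B^+\le2$ and $Y_j\le4/k$ for all $j$ in a set $I$, then $\sum_{j\in I}\|Y_j\|^2\le4B^+/k$.*

**Proof.** (a) We first pass to independent terms, by a known comparison for positively dependent sums [8]. Harris's inequality [15] says that decreasing events in independent variables are positively correlated. After reversing the scores of candidates other than $c$, it gives $\Pr[Y<s,Y'<s']\ge\Pr[Y<s]\Pr[Y'<s']$ for $c$-increasing $Y,Y'$. Since
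$$(t-Y-Y')_+=\int\mathbf 1[Y<s]\,\mathbf 1[Y'<t-s]\,ds,$$
making $Y$ and $Y'$ independent cannot increase the mean of the left side.

Let $(W_j^*,Y_j^*)$ be copies of $(W_j,Y_j)$, independent across $j$. Induction gives $\mathbb E(t-\sum Y_j^*)_+\le\mathbb E(t-\sum Y_j)_+$ for all $t$. Integrating over $t\le-B$ gives $\|(B+\sum Y_j^*)_-\|\le e^{-4k}$. By Cauchy–Schwarz,
$$B+\sum_j\mathbb E[W_jY_j]=\mathbb E\Big[\Big(\prod_jW_j^*\Big)\Big(B+\sum_jY_j^*\Big)\Big]\ge-e^{-k}.$$

(b) Suppose the sum $V$ exceeds $4B^+/k$. Put $\lambda=\min(k/4,3/V)$. Take $W_j=1-\lambda Y_j$ for $j\in I$, and $W_j=1$ otherwise. Then $\prod\|W_j\|\le e^{\lambda^2V/2}\le e^{3k/8}$. Part (a) gives $\lambda V\le B^+$, but $\lambda V=\min(kV/4,3)>B^+$. ∎

In applications of (a), unspecified weights $W_j$ equal $1$.

Next we show how to raise the worst value of a one-voter term. Let $\phi=\nabla v$ be centered, with $v$ submodular and $v(\emptyset)=0$. Then $v(X)=0$ and $v(S)\ge\mathbb E\phi(S)=0$. Call $r=\max_Sv(S)$ the *size* of $\phi$. We have $|\phi_c|\le r$ and $\sum_c(\phi_c)_+\le r$. For $0<\eta\le1$, define
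$$\ell_c(\eta)=-\mathbb E[\phi_c\mid y_c\le\eta]\ge0.$$

**Lemma 7** *(a) We have $\sum_c\ell_c(1/2)\ge r/2$.*

*(b) There is a centered gradient $\phi^\eta$ of a submodular function such that $\phi_c^\eta\ge-\ell_c(\eta)$ at every vote, and*
$$\|\phi-\phi^\eta\|^2\le4\eta r\Big(r+\sum_c\ell_c(\eta)\Big).$$

**Proof.** (a) The set $R=\{c:y_c>1/2\}$ is a top set and is a uniformly random subset of $X$. Hence $\sum_c\ell_c(1/2)=2\,\mathbb Ev(R)$. Feige, Mirrokni and Vondrák [11] proved that every nonnegative submodular $v$ has $\mathbb Ev(R)\ge\frac14\max v$.

(b) Draw fresh scores $y'$ and let $D=\{c:y'_c\le\eta\}$. Given $\sigma$, let $\sigma^*$ list $X\setminus D$ in the order of $\sigma$, followed by $D$ in the order of $y'$. Put $\phi^\eta(\sigma)=\mathbb E_{y'}\phi(\sigma^*)$. For fixed $y'$, the map $\sigma\mapsto\phi(\sigma^*)$ is a constant plus the gradient of the submodular function $S\mapsto v(S\setminus D)$. So $\phi^\eta$ is the gradient of a submodular function. It is centered because $\sigma^*$ is uniform when $\sigma$ is.

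Fix $\sigma$ and $c$. Given $c\in D$, we have $U_c(\sigma^*)=\{b:y'_b>y'_c\}$, so $\phi_c(\sigma^*)$ has mean $-\ell_c(\eta)$. Given $c\notin D$, the set $U_c(\sigma^*)$ lies in $\{b\ne c:y'_b>s\}$ for every $s\le\eta$, and it also lies in $U_c(\sigma)$. The conditional mean is then at least $-\ell_c(\eta)$ and at least $\phi_c(\sigma)$. Therefore
$$\phi_c^\eta\ge-\ell_c(\eta)\qquad\text{and}\qquad\phi_c-\phi_c^\eta\le\eta\big(\phi_c+\ell_c(\eta)\big).$$
The difference is centered, so $\mathbb E|\phi_c-\phi_c^\eta|\le2\eta(\mathbb E(\phi_c)_++\ell_c(\eta))$. Multiply by the pointwise bound $|\phi_c-\phi_c^\eta|\le2r$ and sum over $c$. ∎

**Theorem 6** *For all $n\ge1$, $m\ge3$ and $\varepsilon>0$, every protocol with $\operatorname{dist}(f)\ge\varepsilon$ satisfies*
$$M(f)\ge\exp(-Cm/\varepsilon^2).$$

**Proof.** Take $h$ from Lemma 5. We show that for every integer $k\ge2m$,
$$\|f-h\|\le e^{-4k}\quad\Longrightarrow\quad\operatorname{dist}(f)=O\big(\sqrt{m/k}\big).\tag{4}$$
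For a suitable $k=O(m/\varepsilon^2)$, the conclusion of (4) contradicts $\operatorname{dist}(f)\ge\varepsilon$. Then $e^{-8k}<\|f-h\|^2\lesssim2^mM$, and the theorem follows.

Assume the hypothesis of (4). Center all the terms and write
$$h_c=B_c+\sum_i\phi_{ic}+\sum_{b\ne c}Z_{cb}.$$
Here $Z_{cb}=-Z_{bc}$ is a nondecreasing function of $x^{cb}$. Since $f_c\ge0$, Lemma 6 applies to each coordinate. Also $\sum_cB_c^+=1+me^{-k}\le2$. Let $r_i$ and $\ell_{ic}$ be the quantities defined above for $\phi_i$.

*Discarding all but $k$ voter terms.* Let $J$ consist of the $\min(k,n)$ voters with largest $r_i$. Apply Lemma 6(a) with $W_i=2\cdot\mathbf 1[y_{ic}\le1/2]$ for $i\in J$. It gives $\sum_{i\in J}\ell_{ic}(1/2)\le B_c^+$. Summing over $c$ and using Lemma 7(a),
$$\sum_{i\in J}r_i\le4.\tag{5}$$
So $r_i\le4/k$ for $i\notin J$. By Lemma 6(b) and independence, $\|\sum_{i\notin J}\phi_i\|^2\le8/k$. We discard these terms.

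*Dividing the budget.* For $i\in J$, put $\eta_i=1/(1+kr_i)$ and $W_i=\mathbf 1[y_{ic}\le\eta_i]/\eta_i$. By (5), the product of their norms is at most $e^{2k}$.

Put $\theta=m/k\le1/2$. Let $A_{cb}$ be an event of probability $\theta$ on which $Z_{cb}$ takes its lowest values. Such an event exists because the score space has no atoms. Put $\lambda_{cb}=-\mathbb E[Z_{cb}\mid A_{cb}]\ge0$, and give $Z_{cb}$ the weight $\mathbf 1[A_{cb}]/\theta$. For fixed $c$, the product of the norms of these weights is at most $(k/m)^{m/2}\le e^{k/2}$. Lemma 6(a) yields
$$\sum_{i\in J}\ell_{ic}(\eta_i)+\sum_{b\ne c}\lambda_{cb}\le B_c^+.\tag{6}$$

*Repairing the voter terms.* For $i\in J$, replace $\phi_i$ by $\phi_i^{\eta_i}$. The errors are independent and centered, and $\eta_ir_i\le1/k$. By Lemma 7(b), (5) and (6), their sum has squared norm at most $24/k$.

*Repairing the pair terms.* Truncate $Z_{cb}$ to the interval $[-\lambda_{cb},\lambda_{bc}]$. This preserves antisymmetry and monotonicity. To bound the error, drop the indices and choose $q$ with $Z\le q$ on $A$ and $Z\ge q$ off $A$. Then $q\ge-\lambda$. Also $0=\mathbb EZ\ge-\theta\lambda+(1-\theta)q$, so $q\le\lambda$. Since $Z+\lambda$ has mean zero on $A$,
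$$\mathbb E(Z+\lambda)_-=\mathbb E\big[(Z+\lambda)_+\mathbf 1_A\big]\le\theta(q+\lambda)\le2\theta\lambda.$$
The upper truncation of $Z_{cb}$ is the lower truncation of $Z_{bc}$. So the total expected $\ell_1$ error is at most $4\theta\sum_{c\ne b}\lambda_{cb}\le8m/k$.

The resulting map $h'$ is monotone additive and has coordinate sum $1$. By (6), $h'_c\ge-e^{-k}$ at every profile. Hence $g_c=(h'_c+e^{-k})/(1+me^{-k})$ defines a strategyproof protocol. Adding the errors and using $\mathbb E|F|_1\le\sqrt m\,\|F\|$, we get
$$\mathbb E|f-g|_1\le\sqrt m\Big(e^{-4k}+\sqrt{8/k}+\sqrt{24/k}\Big)+\frac{8m}k+2me^{-k}=O\big(\sqrt{m/k}\big).$$
This proves (4). ∎

### 4.2.4 Anonymous and neutral protocols

In Theorem 3, one special candidate supplies probability to many others. We now show that anonymity and neutrality remove the exponential dependence on $m$.

**Theorem 7** *For all $n\ge1$, $m\ge3$ and $\varepsilon>0$, every anonymous and neutral protocol with $\operatorname{dist}(f)\ge\varepsilon$ satisfies*
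$$M(f)\ge m^{-C}\exp(-C/\varepsilon^2).$$

**Proof.** Take the symmetric $h$ from Lemma 5, so that $\|f-h\|^2\lesssim M$. As before, it suffices to show that $m\|f-h\|\le e^{-4k}$ implies $\operatorname{dist}(f)=O(k^{-1/2})$, for $k$ above an absolute constant.

Fix $c$. Let $N_b=\sum_i\chi_{cb}(P_i)$ and $\zeta_u(N)=\mathbf 1[N\ge u]-\mathbf 1[N\le-u]$. We can write
$$mh_c=1+\sum_is_i+Z,\qquad Z=\frac1{m-1}\sum_{b\ne c}\sum_{u=1}^nw_u\zeta_u(N_b).\tag{7}$$
Here $w_u\ge0$, and $s_i$ is a fixed centered nonincreasing function $s$ of the position of $c$ in $P_i$. This is a signed version of Barberà's description of anonymous, neutral, strategyproof protocols [2].

Conversely, any such $s$ and $w$ define a monotone additive map with coordinate sum $1$. For two such maps, $\mathbb E|h-h'|_1=\mathbb E|mh_c-mh'_c|$. Lemma 6 applies to (7) with $B=1$.

*Weights for the voter terms.* Put $\theta=1-e^{-k/n}$. Choose a number $q$ and events $A_i$ of probability $\theta$ such that $s_i\ge q$ on $A_i$ and $s_i\le q$ off $A_i$. Put
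$$\alpha=\mathbb E(s_i-q)_+,\qquad s'=(s-q)_+-\alpha,\qquad s''=\min(s,q)+\alpha.$$
Both $s'$ and $s''$ are centered and nonincreasing, and $s=s'+s''$. We have $s'_i\ge-\alpha$, with equality off $A_i$. We also have $s''_i\le\beta:=q+\alpha$, with equality on $A_i$; in particular $\beta\ge0$.

Take $W_i=(1-\mathbf 1[A_i])/(1-\theta)$. Then $\prod_i\|W_i\|=e^{k/2}$, and
$$-\sum_i\mathbb E[W_is_i]=n\alpha+\frac{n\theta}{1-\theta}\,\beta\ge n\alpha+k\beta.$$

*A weight for $Z$.* We treat $Z$ as a single term. Let $t>0$ solve $t^2/(t+1)=k/n$, and take $W=\prod_i(1+t)(1-y_{ic})^t$. Then $\mathbb EW=1$ and
$$\|W\|^2=\Big(1+\frac{t^2}{1+2t}\Big)^n\le e^k.$$
Let $\mathbb Q$ be the distribution with density $W$. For fixed $b$, under $\mathbb Q$ the voters independently prefer $c$ to $b$ with probability $p=1/(t+2)$. Write $N=N_b$ and put
$$\nu_u=\Pr[N\ge u]=\Pr[N\le-u],\qquad\pi_u=\mathbb Q[N\le-u]-\mathbb Q[N\ge u].$$
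Since $p<1/2$, we have $\mathbb Q[N\ge u]\le\nu_u\le\mathbb Q[N\le-u]$, so $\pi_u\in[0,1]$. Lemma 6(a) gives
$$n\alpha+k\beta+\sum_uw_u\pi_u\le1+e^{-k}.\tag{8}$$

*A binomial estimate.* We claim that for each $u$, either $\mathbb Q[N>-u]\le k^{-1/2}$ or $\mathbb Q[N\le-u]\ge\sqrt k\,\nu_u$.

If $n\le k^{1/4}$, the first alternative holds, because $\mathbb Q[N\ne-n]\le np\le n^2/k$. Suppose $n>k^{1/4}$. Let $L(N)$ be the likelihood ratio of $N$ under $\mathbb Q$ and under the uniform distribution. It decreases in $N$. Since $4p(1-p)=(1+k/(4n))^{-1}$, for large $k$ we have
$$\mathbb E_{\mathbb Q}L^{-1/2}=\Big(\tfrac12+\sqrt{p(1-p)}\Big)^{n/2}\le e^{-\Omega(\min(n,k))}\le1/k.$$
If $L\ge\sqrt k$ at every possible value $N\le-u$, the second alternative holds. Otherwise $L<\sqrt k$ whenever $N>-u$, and Markov's inequality gives the first. This proves the claim.

The first alternative gives $\pi_u\ge1-2k^{-1/2}$, and the second gives $\pi_u\ge(\sqrt k-1)\nu_u$. In both cases,
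$$(1-\pi_u)\nu_u\le2\pi_u/\sqrt k.\tag{9}$$

*The repair.* Define $h'$ by replacing $s$ with $s'$ and $w_u$ with $\pi_uw_u$ in (7). By (8), $mh'_c\ge-e^{-k}$ everywhere. Also by (8), $s''_i\le\beta\le2/k$. Lemma 6(b), applied to the terms $s'_i$, $s''_i$ and $Z$, therefore gives $\|\sum_is''_i\|^2\le8/k$. By (8) and (9),
$$\mathbb E|mh_c-mh'_c|\le\sqrt{8/k}+\sum_u2w_u(1-\pi_u)\nu_u=O(k^{-1/2}).$$
Thus $g_c=(h'_c+e^{-k}/m)/(1+e^{-k})$ is a strategyproof protocol within distance $O(k^{-1/2})$ of $f$. ∎

## 4.3 The number of candidates

As usual, a quantity is *negligible* if it is $n^{-\omega(1)}$.

**Corollary 1** *Fix $\varepsilon\in(0,1)$ and let $m=m(n)\ge3$. Consider sequences of protocols $f_n$ with $\operatorname{dist}(f_n)\ge\varepsilon$ for all large $n$.*

- *A sequence with negligible $\mu(f_n)$ exists if and only if $m=\omega(\log n)$. In that case it can be chosen computable in polynomial time.*
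- *Suppose $m=O(\log n)$, or suppose the protocols are anonymous and neutral and $m=n^{O(1)}$. Then a random adjacent swap by a random voter has gain at least $n^{-O(1)}$ with probability at least $n^{-O(1)}$.*

**Proof.** Theorem 6 gives $\mu(f_n)\ge\exp(-Cm/\varepsilon^2)/n$, so $m=\omega(\log n)$ is necessary. It is sufficient by Theorem 2. For the second claim, Theorems 6 and 7 give $M\ge n^{-O(1)}$. The gain of the random swap lies in $[0,1]$ and has mean $M/n$. So it is at least $M/(2n)$ with probability at least $M/(2n)$. ∎

A voter who can run the protocol can recognize such a gain, with high probability, from polynomially many trial runs.

# 5 Conclusions and future research

We determined how rare and unprofitable individual manipulation can be in a randomized election with uniformly random votes. The table summarizes the situation for protocols with $m\ge3$ and $\operatorname{dist}(f)\ge\varepsilon$. Results of this paper carry an asterisk.

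| Protocols | Lower bound on manipulability | Candidates needed for negligible $\mu$, for fixed $\varepsilon\in(0,1)$ |
|---|---|---|
| *deterministic* [17] | $\mu\ge\mathrm{poly}(\varepsilon,1/n,1/m)$ | no polynomial number suffices |
| *randomized, anonymous and neutral* | $M\ge m^{-O(1)}e^{-O(1/\varepsilon^2)}$ \* | no polynomial number suffices \* |
| *all randomized* | $M\ge e^{-O(m/\varepsilon^2)}$ \* | $\omega(\log n)$, necessary and sufficient \* |

The exponent in the last row is optimal up to a constant factor when $\varepsilon\le\varepsilon_0$ and $n\ge m/\varepsilon^2$. The protocols that attain it treat candidates unequally, and we do not propose them for practical use. Theorem 5 limits what any alternative could look like: once $M$ is below a suitable inverse polynomial in $m$, the protocol is close to a signed sum of one-voter and two-candidate terms.

Several questions remain. We do not know whether anonymity alone, or neutrality alone, gives a polynomial dependence on $m$. Our lower bounds on $\mu$ come from $\mu\ge M/n$, and the true dependence of $\mu$ on $n$ may be better. It would also be valuable to treat other vote distributions, especially correlated ones, and manipulation by coalitions.
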